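# Tight Capacity and Data Bounds for Predictors that Complement Humans

Claude

*Autonomous unpublished manuscript*

## Abstract

In expert deferral, a classifier is paired with a rejector that hands some inputs to a human. Training the two jointly lets the classifier specialize in the human's weaknesses, but it requires the human's predictions. We determine how large a classifier must be to do without them. For classifier and rejector classes of VC dimensions $d$ and $k$, coming within $\epsilon$ of joint learning takes VC dimension $\Theta((d+k\log(1/\epsilon))/\epsilon)$ in the worst case, and ordinary risk minimization attains this. We then allow the classifier to be trained with $n$ adaptive expert queries. When $k\ge16\log(1/\epsilon)$, the first $ck/\epsilon^2$ queries save at most a constant factor in capacity, although $Ck/\epsilon^2$ queries reduce it to $d$. Finally, if the rejector may leave its class, this threshold gives way to a smooth trade-off: for $k\le d$, the required capacity is $d\min\{1/\epsilon,\,1+k/(n\epsilon^2)\}$ up to logarithmic factors.

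## 1 Introduction

Can a larger model make up for not knowing the human it will work with? Suppose a developer trains a diagnostic classifier and ships it to a hospital. The hospital fits a rejector that decides which cases go to its own physicians. The developer has plenty of labeled cases but few predictions from those physicians, so the classifier may spend its capacity on cases they already handle well.

Charusaie, Mozannar, Sontag and Samadi [CMSS22] formalized this concern as the gap between *staged learning*, where the classifier is trained first, and *joint learning*. They bound the gap by the ratio of the rejector's VC dimension to the classifier's, which suggests that capacity can replace knowledge of the human. Their bound is proved for one specially chosen pair of classes. They also study, separately, how many expert predictions are needed. This leaves open how quickly capacity can close the gap for arbitrary classes, and whether some extra capacity and some expert data can together achieve what neither achieves alone.

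We address both questions. We fix joint learning over a pair $(\mathcal H,\mathcal R)$ of VC dimensions $d$ and $k$ as the benchmark, and ask for the smallest classifier class with which a staged learner comes within $\epsilon$ of it. Our contributions are:

- **The capacity cost of ignoring the human.** Without expert data, VC dimension $\Theta((d+k\log(1/\epsilon))/\epsilon)$ is necessary and sufficient. When $d=k$, halfspaces already exhibit the worst case (Section 4).
- **A threshold for expert data.** When $k\ge16\log(1/\epsilon)$, the same capacity is necessary until the number of expert queries is within a constant factor of what joint learning needs. This holds even for active learners (Section 5.1).
- **A trade-off for unrestricted rejectors.** When the rejector need not belong to $\mathcal R$, queries can be exchanged for capacity. We give an algorithm and, for $k\le d$, a lower bound that matches it up to logarithms (Section 5.2).

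## 2 Related Work

Joint training of a classifier and a rejector was developed in [MPZ18, MS20], and staged training in [RBC+19]. Later work gives consistent losses for fitting the rejector after the classifier is frozen [NJM+22, MMMZ23], and reduces the number of expert queries during training [DMMZ25]. The closest work is [CMSS22]. Its Theorem 1 concerns the most favorable classes of given dimensions, with both learners using the same class. Its Proposition 1 assumes that $\mathcal H$ contains the Bayes classifier, and its active learning results assume that some pair has zero loss. Our upper bounds make none of these assumptions, and our lower bounds cover every rule for training the classifier.

A classifier that serves every expert is closely related to a multi-group predictor [RY21], where the groups are the regions that rejectors keep. The algorithms of [TH22, GKR22] build such a predictor greedily as a decision list with $O(1/\epsilon)$ rules. Together with a counting argument, they already give the upper bound in Theorem 1. We use their lists, show that plain risk minimization over them suffices, and prove that no class is smaller in the worst case by more than a constant factor. The multi-group lower bounds of [BDH26, Oko26] concern the number of labeled examples, whereas ours hold when the label distribution is known. We know of no earlier bounds that relate classifier capacity to the number of expert queries.

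Several tools come from other areas. The logarithm in our lower bound comes from the VC dimension of unions [EA07, CMK19]. Theorem 2 uses coset coding for the wiretap channel [OW84], in a form that also corrects errors [DGR99], and simulates noisy observations by erasures as in [DDF14]. The algorithm for Theorem 3 builds on sleeping experts [FSSW97], which are applied to groups in [BL20, TH22, Oko26], and on the implicit update of [PSS22]. Its lower bound adapts the bandit argument of [ACFS02].

## 3 Problem Setting

An instance $\mu$ consists of a distribution $\mu_{XY}$ of features $X\in\mathcal X$ and a label $Y\in\{0,1\}$, together with the conditional law of an expert prediction $M\in\{0,1\}$ given $(X,Y)$. A rejector $r$ *keeps* $x$ if $r(x)=0$ and *defers* it if $r(x)=1$. The loss of a classifier $h$ with a rejector $r$ is

$$L(h,r)=\mathbb E\big[\mathbb I_{h(X)\ne Y}\,\mathbb I_{r(X)=0}+\mathbb I_{M\ne Y}\,\mathbb I_{r(X)=1}\big].$$

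We write $d(\cdot)$ for VC dimension. Given nonempty classes with $d(\mathcal H)\le d$ and $d(\mathcal R)\le k$, where $d,k\ge1$, the benchmark is $L^*=\inf_{h\in\mathcal H,\,r\in\mathcal R}L(h,r)$.

**The first stage.** Fix a class $\mathcal F$ of classifiers. It may depend on $(\mathcal H,\mathcal R)$ but not on $\mu$. A *first stage with budget $n$* is a randomized procedure that knows $\mu_{XY}$, makes at most $n$ adaptive queries, and outputs some $f\in\mathcal F$. A query names a pair $(x,y)$ and receives a fresh draw of $M$ given $(X,Y)=(x,y)$. Passive sampling is a special case.

**The second stage.** As in [CMSS22, Section 4.1], the rejector is then fitted on the true distribution. The *gap* of the first stage is

$$\sup_\mu\Big\{\mathbb E\Big[\inf_{r\in\mathcal R}L(f,r)\Big]-L^*\Big\}.\tag{1}$$

Its *free gap* is defined in the same way, except that the inner infimum ranges over all rejectors. The benchmark $L^*$ is unchanged.

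**Capacity.** Let $\mathrm{Cap}_{\epsilon,n}(\mathcal H,\mathcal R)$ be the least $d(\mathcal F)$ for which some first stage with budget $n$ has gap at most $\epsilon$. Let $\mathrm{Cap}_{\epsilon,n}(d,k)$ be its supremum over all domains and all classes of dimensions at most $d$ and $k$. Define $\mathrm{Cap}^{\mathrm{free}}$ likewise from the free gap. Both quantities are nonincreasing in $n$, and $\mathrm{Cap}^{\mathrm{free}}\le\mathrm{Cap}$.

Throughout, $0<\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. All implied constants are absolute, and $\log$ is in base 2.

## 4 Staged Learning Without Expert Predictions

### 4.1 A Class That Closes the Gap

Let $\mathcal F_m$ be the class of decision lists with $m$ rules $(h_1,r_1),\dots,(h_m,r_m)\in\mathcal H\times\mathcal R$ and a default $h_0\in\mathcal H$. On input $x$, the list finds the first $j$ such that $r_j$ keeps $x$ and outputs $h_j(x)$. If there is no such $j$, it outputs $h_0(x)$. Write $\mathrm{err}(f)=\Pr(f(X)\ne Y)$.

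**Proposition 1.** *Let $m\ge1$, and suppose $\hat f\in\mathcal F_m$ satisfies $\mathrm{err}(\hat f)\le\inf_{f\in\mathcal F_m}\mathrm{err}(f)+\alpha$. Then, for every expert,*

$$\inf_{r\in\mathcal R}L(\hat f,r)\le L^*+\frac1{m+1}+\alpha.$$

*Moreover, $d(\mathcal F_m)\le5(m+1)d+5mk\log(8m)$.*

Appendix A contains the proof. The training objective is the usual one of staged learning, and only the class has changed. In particular, empirical risk minimization finds a suitable $\hat f$ with high probability from examples that carry no expert prediction.

### 4.2 Model Complexity Lower Bound

One might hope for a more economical class, or for a better objective than average error. The next theorem rules out both.

**Theorem 1.** *For all $d\ge1$ and $k\ge5$, both $\mathrm{Cap}_{\epsilon,0}(d,k)$ and $\mathrm{Cap}^{\mathrm{free}}_{\epsilon,0}(d,k)$ are*

$$\Theta\Big(\frac{d+k\log(1/\epsilon)}{\epsilon}\Big).$$

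*If $\mathcal H$ and $\mathcal R$ are the halfspaces of $\mathbb R^p$ with $p\ge4$, both capacities of this pair are $\Theta(p\log(1/\epsilon)/\epsilon)$. The lower bounds use only instances with $L^*=0$.*

Appendix B contains the proof. Equivalently, with capacity $D$ at least a large constant times $d+k$, the best gap that can be guaranteed has order

$$\frac{d+k\log\big(D/(d+k)\big)}{D}.$$

For the classes of [CMSS22], the corresponding bound is $k/D$. Decay of roughly $1/D$ is thus available for every pair of classes, but in general both the term $d/D$ and the logarithm must be paid.

## 5 Trading Expert Predictions for Capacity

### 5.1 Rejectors from the Given Class

We now let the first stage query the expert. Enough queries allow joint learning, which needs no extra capacity. It is natural to expect the required capacity to fall steadily as queries are added. In the worst case it does not.

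**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $k\ge16\log(1/\epsilon)$,*

$$\mathrm{Cap}_{\epsilon,n}(d,k)=\Theta\Big(\frac{d+k\log(1/\epsilon)}{\epsilon}\Big)\quad\text{if } n\le\frac{ck}{\epsilon^2},$$

$$\mathrm{Cap}_{\epsilon,n}(d,k)\le d\quad\text{if } n\ge\frac{Ck}{\epsilon^2}.$$

Appendix C contains the proof. Up to constants, a learner must therefore pay the full price in one of the two resources. This is so even though it chooses its queries adaptively and receives the optimal rejector at no cost.

The hard instance has two regions. In the first, the classifier has about $1/\epsilon$ possible tasks and lacks the capacity for all of them. In the second, small biases in the expert's accuracy encode a word of an error-correcting code. The class $\mathcal R$ ties each word to one task. The distance of the code forces the second stage to select the task tied to the true word. Its secrecy hides that task from anyone who has learned only a small fraction of the word.

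### 5.2 Unrestricted Rejectors

The construction above relies on $\mathcal R$ linking decisions in different regions. If the rejector can break these links, partial knowledge of the expert becomes useful. We use the convention $k/0=\infty$.

**Theorem 3.** *Let $1\le k\le d$ and $n\ge0$, and put $\kappa=\min\{1/\epsilon,\ 1+k/(n\epsilon^2)\}$. There are absolute constants $c,C>0$ such that*

$$c\,d\,\kappa\ \le\ \mathrm{Cap}^{\mathrm{free}}_{\epsilon,n}(d,k)\ \le\ C\,d\,\kappa\log^2(1/\epsilon).$$

Appendix D contains the proof. For $k/\epsilon\le n\le k/\epsilon^2$, the product of capacity and queries is $dk/\epsilon^2$ up to logarithms. Just below the threshold of Theorem 2, freeing the rejector reduces the required capacity by a factor of nearly $1/\epsilon$.

**The algorithm.** We sample a short decision list from a distribution over classifier–rejector pairs. Where some rule of the list applies, the second stage decides whether to defer. On the remaining inputs, the first stage fixes that decision itself. Expert data are needed only for these remaining inputs, which few of the pairs keep. This reduces the relevant variance by a factor of $m$.

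Take pairs $(h_i,r_i)$, $i\in[N]$, and write $g_i=1-r_i$, $\ell_i=\mathbb I_{h_i(X)\ne Y}$ and $\ell_{\exp}=\mathbb I_{M\ne Y}$. For a distribution $Q$ on $[N]$ with full support, set

$$q=\sum_iQ_ig_i,\qquad \bar\ell=\frac1q\sum_iQ_ig_i\ell_i,$$

with $\bar\ell=0$ where $q=0$. Viewing these as functions of $Z=(X,Y,M)$, define

$$A_i(Q)=\mathbb E\big[g_i(\bar\ell-\ell_i)\big],\qquad B_i(Q,Z)=(1-q)^m(g_i-q)(\ell_{\exp}-\bar\ell).\tag{2}$$

The quantity $A_i(Q)$ does not depend on the expert.

> **Algorithm 1: Sampled decision lists**
>
> **Input:** pairs $(h_i,r_i)_{i\in[N]}$, length $m$, budget $n\ge1$, step size $\eta\in(0,1]$.
>
> 1. Set $w_{0,i}=1$ for all $i$.
> 2. For $t=1,\dots,n$:
>    - Find a distribution $Q_t$ with $Q_{t,i}\propto w_{t-1,i}\,e^{\eta A_i(Q_t)}$.
>    - Draw $(X_t,Y_t)\sim\mu_{XY}$ and query the expert to obtain $Z_t$.
>    - Set $w_{t,i}=w_{t-1,i}\exp\big(\eta A_i(Q_t)+\eta B_i(Q_t,Z_t)\big)$.
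> 3. Draw $t$ uniformly from $[n]$, then $I_0,\dots,I_m$ independently from $Q_t$.
>
> **Return:** the list with rules $(h_{I_1},r_{I_1}),\dots,(h_{I_m},r_{I_m})$ and default $h_{I_0}$.

The algorithm needs little freedom in the second stage. Let $W$ be the set of inputs on which no rule applies. It suffices to search over rejectors that equal $r_{I_0}$ on $W$ and agree with a member of $\mathcal R$ elsewhere. Once the list is fixed, these form a class of VC dimension at most $k$.

## 6 Discussion

We determined the capacity needed to match joint learning without expert data, and showed that the value of limited expert data depends on the second stage. With the rejector confined to its class, there is a threshold at order $k/\epsilon^2$ queries. With a free rejector, savings begin near $k/\epsilon$ queries and grow steadily.

These are worst-case, information-theoretic statements, and we make no claim of computational efficiency. Theorem 2 does not cover $k<16\log(1/\epsilon)$. Theorem 3 leaves a factor of $\log^2(1/\epsilon)$ and does not cover $d<k$. It would also be interesting to know whether halfspaces exhibit the threshold of Theorem 2.

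## Notations and Standard Facts

We write $[N]=\{1,\dots,N\}$ and $\binom N{\le d}=\sum_{i\le d}\binom Ni$. We make the usual measurability assumptions; all lower bounds use finitely supported distributions. An expert *errs with probability $a$ at $x$* if $\Pr(M\ne y\mid X=x,Y=y)=a$ for both values of $y$. The halfspaces of $\mathbb R^p$ include the two constant functions and have VC dimension $p+1$.

Besides Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we use the following facts.

- **(F1)** A class of VC dimension at most $d$ has at most $\binom N{\le d}$ restrictions to $N$ points (Sauer's lemma). For $0<\lambda\le1$, we have $\binom N{\le d}\le\lambda^{-d}(1+\lambda)^N$. The binary entropy bound gives $\binom N{\le N/40}\le2^{0.17N}$ and $\binom N{\le N/4}\le2^{0.82N}$.
- **(F2)** For integers $p\ge4$ and $t\ge2$, unions of $t$ halfspaces shatter some set of $\Omega(pt\log t)$ points in $\mathbb R^p$ [CMK19].
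- **(F3)** If $d(\mathcal R)\le k$ and $0<\delta<1$, then for every law of $X$ there is a subset of $\mathcal R$ of size at most $e(k+1)(2e/\delta)^k$ that is a $\delta$-cover for the distance $\Pr(r(X)\ne r'(X))$ [Hau95].
- **(F4)** For a class of indicators of VC dimension at most $k$, the expected largest deviation of empirical means from true means on $n$ independent samples is $O(\sqrt{k/n})$ [Ver18, Section 8.3].

## A Proof of Proposition 1

**Step (i): the gap.** Fix $(h,r)\in\mathcal H\times\mathcal R$, and let $f'$ be the list obtained by placing this rule in front of $\hat f$. Then $f'=h$ where $r=0$ and $f'=\hat f$ elsewhere, so

$$L(\hat f,r)-L(h,r)=\mathrm{err}(\hat f)-\mathrm{err}(f').$$

For each of the $m+1$ rules of $f'$, consider the inputs on which it is the first rule to apply. These sets are disjoint, so one has probability at most $1/(m+1)$. Deleting that rule changes $f'$ only on that set and leaves a list $f''\in\mathcal F_m$. Hence

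$$\mathrm{err}(\hat f)\le\mathrm{err}(f'')+\alpha\le\mathrm{err}(f')+\frac1{m+1}+\alpha.$$

Combining the two displays and taking the infimum over $(h,r)$ proves the first claim.

**Step (ii): the dimension.** Suppose $\mathcal F_m$ shatters $N$ points. By (F1) with $\lambda=1/(8m)$, the tuple $(r_1,\dots,r_m)$ has at most $(8m)^{mk}e^{N/8}$ restrictions to them. Each restriction divides the points into $m+1$ cells, one for each rule and one for the default. By (F1) with $\lambda=1/2$ in each cell, the classifiers then produce at most $2^{(m+1)d}(3/2)^N$ labelings. Therefore

$$2^N\le(8m)^{mk}\,2^{(m+1)d}\,\big(\tfrac32e^{1/8}\big)^N.$$

Since $\log(\frac32e^{1/8})<4/5$, the claim follows. ∎

## B Proof of Theorem 1

We begin with two lemmas. Lemma 1 finds a labeling far from any small class. Lemma 2 finds large sets on which a few classifier–rejector pairs can together fit any labeling.

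**Lemma 1.** *If $S$ is finite and nonempty and $d(\mathcal F)\le|S|/40$, then some $\sigma\in\{0,1\}^S$ differs from every $f\in\mathcal F$ on more than $|S|/4$ points.*

*Proof.* By (F1), at most $2^{0.17|S|}\cdot2^{0.82|S|}<2^{|S|}$ labelings lie within distance $|S|/4$ of the restriction of $\mathcal F$ to $S$. ∎

Say that $(\mathcal H,\mathcal R)$ *$m$-tiles* a finite set $S$ if, for every $\sigma\in\{0,1\}^S$, there are pairs $(h_{\sigma,j},r_{\sigma,j})\in\mathcal H\times\mathcal R$, $j\in[m]$, such that:

- every point of $S$ is kept by at least one $r_{\sigma,j}$;
- $h_{\sigma,j}=\sigma$ on all points of $S$ kept by $r_{\sigma,j}$.

**Lemma 2.** *Let $m\ge4$.*

*(a) Some pair with $d(\mathcal H)\le d$ and $d(\mathcal R)\le1$ $m$-tiles a set of size $md$.*

*(b) For $p\ge4$, constant classifiers and halfspace rejectors in $\mathbb R^p$ $m$-tile a set of size $\Omega(pm\log m)$.*

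*Consequently, for $d\ge1$ and $k\ge5$, some pair of dimensions at most $d$ and $k$ $m$-tiles a set of size $\Omega(m(d+k\log m))$.*

*Proof.* For (a), let $S=[m]\times[d]$. Let $\mathcal H$ consist of the functions with at most $d$ ones, and let $\mathcal R=\{r_1,\dots,r_m\}$, where $r_j$ keeps exactly $\{j\}\times[d]$. The kept sets are disjoint, so $d(\mathcal R)\le1$. Take $h_{\sigma,j}$ equal to $\sigma$ on $\{j\}\times[d]$ and zero elsewhere.

For (b), take $S$ from (F2) with $t=\lfloor m/2\rfloor$. Each of $\sigma^{-1}(0)$ and $\sigma^{-1}(1)$ is the intersection of $S$ with a union of $t$ halfspaces. Use these halfspaces as kept sets, each with the appropriate constant classifier. Repeat a pair if $m$ is odd.

The last claim follows by taking the larger of the two constructions, with $p=k-1$. ∎

*Proof of Theorem 1.*

**Upper bound.** Apply Proposition 1 with $m=\lfloor1/\epsilon\rfloor$ and $\alpha=\epsilon-1/(m+1)>0$.

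**Lower bound.** Let $m=\lfloor1/(5\epsilon)\rfloor$, and suppose $(\mathcal H,\mathcal R)$ $m$-tiles $S$. Assume $d(\mathcal F)\le|S|/40$, and take $\sigma$ from Lemma 1. Let $X$ be uniform on $S$ and let $Y=\sigma(X)$.

For $j\in[m]$, let expert $j$ be always wrong on the points kept by $r_{\sigma,j}$ and always right elsewhere. Write $L_j$ for the resulting loss. Then $L_j(h_{\sigma,j},r_{\sigma,j})=0$. Where $f$ and the expert are both wrong, every rejector incurs loss one. Since the kept sets cover $S$, every $f\in\mathcal F$ satisfies

$$\sum_{j=1}^m\inf_rL_j(f,r)\ \ge\ \sum_{j=1}^m\Pr\big(f(X)\ne Y,\ r_{\sigma,j}(X)=0\big)\ >\ \frac14,$$

where the infima range over all rejectors. With no queries, the law of $f$ does not depend on $j$. The free gap is therefore at least $1/(4m)>\epsilon$.

It follows that $\mathrm{Cap}^{\mathrm{free}}_{\epsilon,0}(\mathcal H,\mathcal R)>|S|/40$. Lemma 2 now gives both the general bound and the bound for halfspaces. ∎

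## C Proof of Theorem 2

Lemma 3 constructs the code. Lemma 4 shows that it keeps its secret against adaptive noisy queries.

**Lemma 3.** *Let $s$ be a positive multiple of $40$ and let $m\le2^{s/4}$. There are nonempty sets $\mathcal C_1,\dots,\mathcal C_m\subseteq\{0,1\}^s$ such that:*

*(a) words from different sets differ in more than $s/40$ coordinates;*

*(b) if $u$ is uniform on $\mathcal C_j$, then any $s/40$ of its coordinates are independent uniform bits.*

*Proof.* Let $G$ be a uniformly random $(s/2)\times s$ matrix over $\mathbb F_2$, and let $G_0$ consist of its first $s/4$ rows. By (F1), the probability that $aG$ has weight at most $s/40$ for some $a\ne0$ is at most $2^{s/2+0.17s-s}$. The probability that $G_0v=0$ for some nonzero $v$ of weight at most $s/40$ is at most $2^{0.17s-s/4}$. These bounds sum to less than one for $s\ge40$. Fix $G$ for which neither event occurs.

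Choose distinct $b_1,\dots,b_m\in\mathbb F_2^{s/4}$, and put $\mathcal C_j=\{(a,b_j)G:a\in\mathbb F_2^{s/4}\}$. The absence of the first event gives (a). The absence of the second says that any $s/40$ columns of $G_0$ are linearly independent, which gives (b). ∎

**Lemma 4.** *Let $J\in[m]$ be random, and given $J$ let $u$ be uniform on $\mathcal C_J$. Let $0<\gamma\le1/4$. For $i\in[s]$, coin $i$ has mean $1/2+\gamma$ if $u_i=1$ and $1/2-\gamma$ otherwise. Suppose a procedure adaptively makes at most $n\le2^{-24}s/\gamma^2$ coin flips. Then the experiment can be realized so that, conditionally on an event $E$ that is independent of $J$ and has probability at least $1/2$, the output is independent of $J$.*

*Proof.* Put $\beta=1/160$ and $t=\lfloor\beta^2/(8\gamma^2)\rfloor$. Let $P_b$ be the law of $t$ flips of a coin with $u_i=b$. The divergence for one flip is $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$, so $\mathrm{TV}(P_0,P_1)\le\sqrt{8t}\,\gamma\le\beta$. Hence there are probability laws $V,V_0,V_1$ with

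$$P_b=(1-\beta)V+\beta V_b,\qquad b\in\{0,1\}.$$

Mark each coin with probability $\beta$, independently of everything else. For a marked coin, read $u_i$ and generate its first $t$ flips from $V_{u_i}$. For an unmarked coin, generate them from $V$ without reading $u_i$. If any coin is flipped more than $t$ times, read $u_i$ and generate its later flips with the true mean. This reproduces the experiment exactly.

Let $E$ be the event that at most $s/80$ coins are marked. Markov's inequality gives $\Pr(E)\ge1/2$. The number of coins flipped more than $t$ times is at most

$$\frac n{t+1}\le8\cdot160^2\gamma^2n\le\frac s{80}.$$

Now fix marks satisfying $E$, together with all auxiliary randomness of the simulation and the procedure. The output is then computed by a decision tree that reads at most $s/40$ distinct coordinates of $u$. By Lemma 3(b), a leaf that has read $a$ coordinates is reached with probability $2^{-a}$, whatever the value of $J$. ∎

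*Proof of Theorem 2.*

**Upper bounds.** For small $n$, use Theorem 1. For $n\ge Ck/\epsilon^2$, take $\mathcal F=\mathcal H$. The classifier's term in $L(h,r)$ is known from $\mu_{XY}$. Estimate the other term, $\mathbb E[r(X)\mathbb I_{M\ne Y}]$, from $n$ independent samples. These indicators form a class of VC dimension at most $k$, so by (F4) the expected uniform error is at most $\epsilon/4$ when $C$ is large. Minimizing the estimated loss to within $\epsilon/2$ gives gap at most $\epsilon$.

**Lower bound.** We construct the instances, bound the loss of the second stage, and then average over experts.

**Step (i): the classes.** Set

$$m=\lfloor1/(300\epsilon)\rfloor,\qquad\gamma=5/m,\qquad s=40\lfloor k/80\rfloor.$$

For small $\epsilon_0$ we have $m\ge20$ and $k\ge80$. Thus $\gamma\le1/4$ and $k/4\le s\le k/2$. The assumption on $k$ gives $m\le2^{s/4}$, so Lemma 3 applies.

By Lemma 2, there is a pair $(\mathcal H_0,\mathcal R_0)$ of dimensions at most $d$ and $\lfloor k/2\rfloor$ that $m$-tiles a set $S$ with

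$$|S|=\Omega\big((d+k\log(1/\epsilon))/\epsilon\big).$$

Restrict this pair to $S$. For each $\tau\in\{0,1\}^S$, add new points $U_\tau=\{\tau\}\times[s]\times\{0,1\}$, and let $U=\bigcup_\tau U_\tau$. The domain is $S\cup U$.

Let $\mathcal H$ be $\mathcal H_0$ extended by zero on $U$. For each $\tau$, each $j\in[m]$ and each $v\in\mathcal C_j$, define a rejector $\rho_{\tau,v}$. On $S$ it equals the tiling rejector $r_{\tau,j}$. In $U$ it keeps exactly the $s$ points $(\tau,i,v_i)$. Let $\mathcal R$ consist of these rejectors. A set shattered by $\mathcal R$ has at most $k/2$ points in $S$ and at most $s$ points in $U$. Hence $d(\mathcal R)\le k$, and clearly $d(\mathcal H)\le d$.

**Step (ii): the instances.** Assume $d(\mathcal F)\le|S|/40$, and take $\sigma$ from Lemma 1. Let the law of $X$ be the equal mixture of the uniform distributions on $S$ and on $U_\sigma$. Let $Y=\sigma(X)$ on $S$ and $Y=0$ on $U$.

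For $u\in\bigcup_j\mathcal C_j$, expert $u$ is always right outside $U_\sigma$. At $(\sigma,i,b)$, it errs with probability $1/2+\gamma$ if $b=u_i$ and $1/2-\gamma$ otherwise. The distribution $\mu_{XY}$ does not depend on $u$.

Let $S_j$ be the set of points of $S$ for which $j$ is the least index with $r_{\sigma,j}=0$. These sets partition $S$. Put $\pi_j=|S_j|/|S|$. Let $\theta_j(f)$ be the fraction of $S_j$ on which $f\ne\sigma$, or zero if $S_j$ is empty. By the choice of $\sigma$,

$$\sum_j\pi_j\theta_j(f)>\frac14\qquad\text{for every }f\in\mathcal F.\tag{3}$$

**Step (iii): the second stage.** Fix $u\in\mathcal C_j$, and put $L_0=(1/2-\gamma)/4$. The pair $(h_{\sigma,j},\rho_{\sigma,u})$ incurs loss only on the deferred half of $U_\sigma$, and that loss is $L_0$. Thus $L^*\le L_0$.

For any classifier $f$ and rejector $\rho_{\tau,v}$, there are three cases.

- If $\tau\ne\sigma$, all of $U_\sigma$ is deferred. The loss is at least $1/4\ge L_0+1/8$.
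- If $\tau=\sigma$ and $v\notin\mathcal C_j$, each coordinate with $v_i\ne u_i$ adds $2\gamma/(4s)$ to the deferred loss. By Lemma 3(a), the loss is at least $L_0+\gamma/80=L_0+1/(16m)$.
- If $\tau=\sigma$ and $v\in\mathcal C_j$, the deferred loss is at least $L_0$ and all of $S_j$ is kept. The loss is at least $L_0+\pi_j\theta_j(f)/2$.

Therefore

$$\inf_{r\in\mathcal R}L(f,r)-L^*\ \ge\ \phi_j(f):=\min\Big\{\frac1{16m},\ \frac{\pi_j\theta_j(f)}2\Big\}\ \ge\ 0.\tag{4}$$

If $\pi_j\ge1/(8m)$, then $\phi_j(f)\ge\theta_j(f)/(16m)$. The other indices have total weight at most $1/8$. By (3), every $f\in\mathcal F$ satisfies

$$\sum_j\pi_j\phi_j(f)\ge\frac1{16m}\Big(\frac14-\frac18\Big)=\frac1{128m}.\tag{5}$$

**Step (iv): averaging.** Draw $J$ from $\pi$, and then $u$ uniformly from $\mathcal C_J$. The error indicator of a query at $(\sigma,i,1)$ is a flip of coin $i$ in Lemma 4. At $(\sigma,i,0)$ it is the complement of such a flip. All other queries have known answers.

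Since $s\ge k/4$ and $\gamma=O(\epsilon)$, the condition $n\le ck/\epsilon^2$ implies $n\le2^{-24}s/\gamma^2$ for small $c$. Lemma 4 and (5) then show that the output $f$ of any first stage satisfies

$$\mathbb E\,\phi_J(f)\ \ge\ \frac12\,\mathbb E\Big[\sum_j\pi_j\phi_j(f)\ \Big|\ E\Big]\ \ge\ \frac1{256m}\ >\ \epsilon.$$

By (4), the expected excess loss exceeds $\epsilon$ for some fixed $u$. Hence $\mathrm{Cap}_{\epsilon,n}(\mathcal H,\mathcal R)>|S|/40$. ∎

## D Proof of Theorem 3

We first analyze Algorithm 1 for a finite set of pairs.

**Lemma 5.** *For every instance, the output $f$ of Algorithm 1 satisfies*

$$\mathbb E\Big[\inf_rL(f,r)\Big]\le\min_{i\in[N]}L(h_i,r_i)+\frac{\ln N}{\eta n}+\frac\eta{4m},$$

*where the infimum ranges over all rejectors.*

*Proof.* **Step (i): the loss of a sampled list.** Fix $Q$ with full support, and draw the list from $Q$ as in the algorithm. Let $W$ be the set on which no rule applies. Let $\tilde r_i$ equal $r_{I_0}$ on $W$ and $r_i$ elsewhere.

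Fix $Z=(X,Y,M)$. Over the draw of the list, $X\in W$ with probability $(1-q)^m$. Given $X\notin W$, the first applicable rule has law $Q$ conditioned on keeping $X$, so the expected error of $f$ is $\bar\ell$. Given $X\in W$, the index $I_0$ still has law $Q$. The expected loss of $(f,\tilde r_i)$ at $Z$ is therefore

$$\ell_{\exp}+\Big[\big(1-(1-q)^m\big)g_i+(1-q)^mq\Big](\bar\ell-\ell_{\exp}).$$

The loss of $(h_i,r_i)$ at $Z$ is $\ell_{\exp}+g_i(\ell_i-\ell_{\exp})$. Subtracting and averaging over $Z$ gives

$$\mathbb E\,L(f,\tilde r_i)-L(h_i,r_i)=A_i(Q)+\mathbb E_ZB_i(Q,Z).\tag{6}$$

By (2), $|A_i|\le1$ and $|B_i|\le1$. Also, for every $Z$,

$$\sum_iQ_iA_i=0,\qquad\sum_iQ_iB_i=0,\qquad\sum_iQ_iB_i^2\le q(1-q)^{2m}\le qe^{-2mq}\le\frac1{4m}.\tag{7}$$

**Step (ii): existence of $Q_t$.** Among distributions with full support, the set $\{q=0\}$ does not depend on $Q$. Each $A_i$ is therefore continuous on these distributions, by dominated convergence. Consider the map sending $Q$ to the normalization of $(w_{t-1,i}e^{\eta A_i(Q)})_i$. It is a continuous self-map of the nonempty compact convex set of distributions satisfying

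$$Q_i\ge e^{-2\eta}\,w_{t-1,i}\Big/\sum_jw_{t-1,j}\qquad\text{for all }i.$$

Brouwer's theorem gives a fixed point. We take the lexicographically first one, so that $Q_t$ is a measurable function of $Z_1,\dots,Z_{t-1}$.

**Step (iii): the potential.** Let $\Lambda_t=\sum_iw_{t-1,i}e^{\eta A_i(Q_t)}$. By Jensen's inequality and (7),

$$\sum_iw_{t-1,i}=\Lambda_t\sum_iQ_{t,i}\,e^{-\eta A_i(Q_t)}\ge\Lambda_t.$$

Using $e^a\le1+a+a^2$ for $|a|\le1$, and (7) again,

$$\sum_iw_{t,i}=\Lambda_t\sum_iQ_{t,i}\,e^{\eta B_i(Q_t,Z_t)}\le\Lambda_t\Big(1+\frac{\eta^2}{4m}\Big).$$

Hence $w_{n,i}\le Ne^{n\eta^2/(4m)}$ for every $i$. Taking logarithms,

$$\frac1n\sum_{t=1}^n\big[A_i(Q_t)+B_i(Q_t,Z_t)\big]\le\frac{\ln N}{\eta n}+\frac\eta{4m}.$$

The sample $Z_t$ is independent of $Q_t$. Taking expectations and applying (6) proves the lemma. ∎

*Proof of Theorem 3.*

**Upper bound.** For $n=0$, use Proposition 1. Otherwise, take an $\epsilon/4$-cover $r_1,\dots,r_N$ of $\mathcal R$ from (F3), so that $\ln N\le C_1k\log(1/\epsilon)$ for an absolute constant $C_1$. For each $i$, choose $h_i\in\mathcal H$ that minimizes $\Pr(h(X)\ne Y,\ r_i(X)=0)$ to within $\epsilon/4$. These choices use only $\mu_{XY}$.

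Changing a rejector on a set of probability $\epsilon/4$ changes the loss by at most $\epsilon/4$. Thus $\min_iL(h_i,r_i)\le L^*+\epsilon/2$ for every expert. Put

$$m=\Big\lceil\frac{4C_1k\log(1/\epsilon)}{n\epsilon^2}\Big\rceil.$$

If $m\le1/\epsilon$, run Algorithm 1 with $\eta=m\epsilon$. Each of the last two terms in Lemma 5 is at most $\epsilon/4$, so the free gap is at most $\epsilon$. If $m>1/\epsilon$, use Proposition 1 with $\lfloor1/\epsilon\rfloor$ rules instead.

In both cases the list length is at most $1/\epsilon$ and is $O(\kappa\log(1/\epsilon))$. Since $k\le d$, Proposition 1 bounds the VC dimension by $O(d\kappa\log^2(1/\epsilon))$.

**Lower bound.** We hide one block in each of $k$ rows and show that the first stage cannot concentrate its capacity on the hidden blocks.

**Step (i): the instances.** Set

$$m=\max\Big\{1,\Big\lfloor\min\Big\{\frac1{32\epsilon},\ \frac{k}{2^{24}n\epsilon^2}\Big\}\Big\rfloor\Big\},\qquad\gamma=16m\epsilon,\qquad a=\lfloor d/k\rfloor.$$

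Then $m=\Omega(\kappa)$ and $\gamma\le1/2$. Let $S=[k]\times[m]\times[a]$, so $|S|\ge md/2$. Call $\{i\}\times\{j\}\times[a]$ block $(i,j)$, and call the union of these blocks over $j$ row $i$.

Let $\mathcal H$ consist of the functions with at most $d$ ones. For $v\in[m]^k$, let $r_v$ keep exactly the blocks $(i,v_i)$, and let $\mathcal R$ consist of these rejectors. Two points in one block cannot be separated, and two points in different blocks of one row cannot both be kept. Hence $d(\mathcal R)\le k$.

Assume $d(\mathcal F)\le|S|/40$, and take $\sigma$ from Lemma 1. Let $X$ be uniform on $S$, with $\Pr(Y=\sigma(X)\mid X)=3/4$. Expert $v$ errs with probability $1/4+\gamma$ on the blocks $(i,v_i)$ and $1/4$ elsewhere. Some member of $\mathcal H$ agrees with $\sigma$ on the $ka\le d$ points kept by $r_v$, so $L^*\le1/4$.

Every classifier–rejector pair has conditional loss at least $1/4$ at every point. At a point of a block $(i,v_i)$ where $f\ne\sigma$, the conditional loss is at least $\min\{3/4,\,1/4+\gamma\}=1/4+\gamma$. Let $\theta_{ij}$ be the fraction of block $(i,j)$ on which $f\ne\sigma$. Then

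$$\inf_rL(f,r)-L^*\ge\frac\gamma{km}\sum_{i=1}^k\theta_{i,v_i}.\tag{8}$$

Put $\bar\theta_i=\frac1m\sum_j\theta_{ij}$. By the choice of $\sigma$, every $f\in\mathcal F$ has $\sum_i\bar\theta_i>k/4$.

**Step (ii): the hidden blocks.** We claim that, for uniform $v$ and any first stage with budget $n$,

$$\mathbb E\sum_i\theta_{i,v_i}\ge\frac k8.\tag{9}$$

This is immediate if $m=1$, so assume $m\ge2$. The choice of $m$ then gives $\gamma^2n\le2^{-16}km$. Put $t=\lfloor16n/k\rfloor$, let $T_i$ be the number of queries to row $i$, and define

$$\xi_{ij}=(\theta_{ij}-\bar\theta_i)\,\mathbb I_{T_i\le t}\in[-1,1].$$

Note that $\sum_j\xi_{ij}=0$.

Fix $i$ and all coordinates of $v$ other than $v_i$. Stop the procedure just before its $(t+1)$-st query to row $i$, if there is one. Each $\xi_{ij}$ is a function of the stopped transcript, in which we include the procedure's internal randomness. Let $P_j$ be the law of this transcript when $v_i=j$. Let $P_0$ be its law when the expert errs with probability $1/4$ throughout row $i$.

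The divergence of $\mathrm{Bernoulli}(1/4)$ from $\mathrm{Bernoulli}(1/4+\gamma)$ is at most $\gamma^2/((1/4+\gamma)(3/4-\gamma))\le6\gamma^2$. The laws $P_0$ and $P_j$ differ only through queries to block $(i,j)$, and the stopped procedure queries row $i$ at most $t$ times. The chain rule therefore gives $\sum_j\mathrm{KL}(P_0\|P_j)\le6\gamma^2t$. By Pinsker's and Jensen's inequalities, and since $\gamma^2t/m\le2^{-12}$,

$$\frac1m\sum_j\mathbb E_{P_j}\xi_{ij}\ \ge\ \frac1m\sum_j\mathbb E_{P_0}\xi_{ij}-\frac2m\sum_j\mathrm{TV}(P_0,P_j)\ \ge\ -2\sqrt{\frac{3\gamma^2t}m}\ \ge\ -\frac1{16}.$$

Averaging over the other coordinates of $v$ gives $\mathbb E\,\xi_{i,v_i}\ge-1/16$. In every run, at most $n/(t+1)\le k/16$ rows have $T_i>t$. Hence

$$\mathbb E\sum_i\theta_{i,v_i}\ \ge\ \mathbb E\sum_i\bar\theta_i+\mathbb E\sum_i\xi_{i,v_i}-\frac k{16}\ \ge\ \frac k4-\frac k{16}-\frac k{16}=\frac k8,$$

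which proves (9).

**Step (iii): conclusion.** By (8) and (9), the free gap is at least $\gamma/(8m)=2\epsilon$. Therefore $\mathrm{Cap}^{\mathrm{free}}_{\epsilon,n}(\mathcal H,\mathcal R)>|S|/40\ge md/80=\Omega(d\kappa)$. ∎
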